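\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\deltalow}{\delta_{\mathrm{low}}}
\newcommand{\epslow}{\varepsilon_{\mathrm{low}}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\title{Lower complexity bounds for an \\ Augmented Lagrangian algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Birgin and Mart\'{\i}nez bounded the number of outer iterations of Algencan by a product of two logarithms. We prove that no deterministic subproblem solver of polynomial cost that treats the Augmented Lagrangian as a black box can remove either logarithm. Let $\delta$ be the feasibility tolerance, $\gamma$ the penalty growth factor, and $\tau$ the required reduction of infeasibility. Suppose that the other stopping tolerances are powers of $\delta$ and that the subproblem tolerances decrease geometrically from a small constant. Then, on a class of smooth problems with one regular equality constraint and unrestricted dimension, the worst case for every such solver is $(\frac12+o(1))\log^2(1/\delta)/(\log\gamma\,\log(1/\tau))$ outer iterations. If the decrease of the tolerances is never halted, the worst-case number of evaluations is $\exp(\Omega(\log^2(1/\delta)))$, so it is not polynomial in $1/\delta$. For the Newton solver of Algencan, one fixed problem with two variables already requires $\Omega(\log^2(1/\delta))$ outer iterations. An additional inequality in the penalty test turns the product of logarithms into a sum.
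\end{abstract}

\section{Introduction}

The Augmented Lagrangian method of Hestenes~\cite{hestenes}, Powell~\cite{powell}, and Rockafellar~\cite{rocka} alternates the minimization of a shifted penalty function with an update of the multipliers. In Algencan~\cite{abms}, the penalty parameter is kept if the infeasibility is at most $\tau$ times its previous value, and is multiplied by $\gamma$ otherwise. Birgin and Mart\'{\i}nez~\cite[Thm.~3.5]{bm} studied how long this method takes to find either a $\delta$-feasible approximate KKT point or an infeasible point that is $\deltalow$-stationary for the infeasibility. Apart from the iterations needed for the subproblem tolerance to become small, the leading term of their bound is
\begin{equation} \label{product}
\frac{\log(1/\delta)}{\log(1/\tau)} \times \frac{\log(1/\deltalow)}{\log\gamma}.
\end{equation}
Their evaluation bound~\cite[Thm.~3.6]{bm} also contains a negative power of the smallest subproblem tolerance used. If the tolerances are halved at every iteration, this factor is exponential in~(\ref{product}).

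These features persist in later work. Liu and O'Neill~\cite[Thm.~5.3]{lo} obtain $O(\log^2(1/\delta))$ outer iterations for the same penalty test under a regularity assumption. Birgin, De Marchi, and Mehlitz~\cite{bdm} extend the analysis to growing safeguards, again with a bound on inner iterations that is exponential in the number of outer iterations. A single logarithm suffices when the penalty parameters are bounded independently of~$\delta$; see \cite{bm} and, for a different rule, Grapiglia and Yuan~\cite{gy}. We know of no matching lower bounds.

There is reason to suspect that~(\ref{product}) is pessimistic. To attain its order, the infeasibility must fall by many orders of magnitude and then return to a large value, and it must do so for a fixed fraction of all the values of the penalty parameter. Since Algencan is modular, one could hope that a good box-constraint solver would prevent this. We show that it cannot, if it is deterministic and only sees the function that it is asked to minimize. Write
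\[
\Lambda = \frac{\log^2(1/\delta)}{\log\gamma \, \log(1/\tau)}.
\]
The results are the following.
\begin{enumerate}
\item The term~(\ref{product}) may be replaced with $\Lambda/2+O(\log(1/\deltalow))$ if the multiplier estimates are bounded. The same holds without that assumption if rejected multipliers are reset to zero, subproblems are warm started, and the tolerances are eventually constant (Theorem~\ref{upper}).

\item Subject to size conditions, any sequence of infeasibilities can be imposed, up to small relative errors, on any deterministic black-box solver with a given evaluation budget. The dimension grows only logarithmically with the budget (Theorem~\ref{universal}). Hence $\Lambda/2$ is the exact asymptotic worst case, on problems with one regular constraint, for all such solvers of polynomial cost and suitable geometric tolerances (Corollary~\ref{exact}).

\item If the tolerances decrease geometrically from a small constant and have no positive floor, every deterministic black-box solver needs $\exp(\Omega(\Lambda))$ evaluations on some problem of large dimension (Theorem~\ref{evals}). Thus the floor recommended in~\cite{bm} on practical grounds separates polynomial from superpolynomial complexity.

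\item For the Newton solver of~\cite{bm}, the value $\Lambda/2$ is asymptotically attained with two variables and a linear constraint. One fixed problem attains the order $\Lambda$ for all small $\delta$ (Theorem~\ref{newton}).
\end{enumerate}

We use the resisting oracles of Nemirovski and Yudin~\cite{ny} and chains of hidden directions as in Carmon, Duchi, Hinder, and Sidford~\cite{cdhs}. In those chains, each evaluation uncovers a new direction. The new ingredient here is a chain in which only a multiplier update does so: the objective and the constraint both depend on the next direction, but this dependence cancels in the current Augmented Lagrangian. Prescribing an entire convergence history is in the spirit of the theorem of Greenbaum, Pt\'ak, and Strako\v{s} on GMRES~\cite{gps}. The two-variable example uses interpolation, following Cartis, Gould, and Toint~\cite{cgt}.

Section~\ref{secal} states the algorithm and Section~\ref{secupper} contains the upper bound. Section~\ref{secchain} gives the main construction, from which lower bounds are derived in Section~\ref{seclower}. Section~\ref{secnewton} deals with the Newton solver, Section~\ref{secfix} with a modified penalty test, and Section~\ref{secconcl} with conclusions.\\

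\noindent
\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm or the norm that it induces on multilinear forms, and $(\cdot)_+=\max\{0,\cdot\}$. The projection onto the box $\Omega$ is $P_\Omega$, and $R(x,v)=\|P_\Omega(x-v)-x\|$. We write $\ell=\log(1/\delta)$. The symbol $o(1)$ refers to $\delta\to0$ with fixed algorithmic parameters.

\section{Augmented Lagrangian} \label{secal}

Consider the problem
\[
\mbox{Minimize } f(x) \mbox{ subject to } h(x)=0, \; g(x)\le0, \; x\in\Omega,
\]
with continuously differentiable data and a compact box $\Omega\subset\R^n$. Let $B$ be the set of multipliers $(\lambda,\mu)$ whose components satisfy $\lambda_{\min}\le\lambda_i\le\lambda_{\max}$ and $0\le\mu_i\le\mu_{\max}$, where $\lambda_{\min}<0<\lambda_{\max}$ and $\mu_{\max}>0$. The method below is \cite[Alg.~2.1]{bm}, with null initial multipliers and the usual convention that estimates lying in $B$ are accepted.\\

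\noindent
\textbf{Algorithm~\ref{secal}.1:} Let $x^0\in\Omega$, $\rho_1\ge1$, $\gamma>1$, $\tau\in(0,1)$, and positive tolerances $\{\varepsilon_k\}$ be given. Set $(\bar\lambda^1,\bar\mu^1)=0$ and $k\leftarrow1$.

\begin{description}
\item[Step 1.] With
$L_k(x)=f(x)+\frac{\rho_k}{2}\left(\|h(x)+\bar\lambda^k/\rho_k\|^2+\|(g(x)+\bar\mu^k/\rho_k)_+\|^2\right)$,
compute $x^k\in\Omega$ such that
\begin{equation} \label{inner}
R(x^k,\nabla L_k(x^k))\le\varepsilon_k.
\end{equation}

\item[Step 2.] Let $\sigma_k=\max\{\|h(x^k)\|,\|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|\}$. If
\begin{equation} \label{test}
k=1 \quad\mbox{or}\quad \sigma_k\le\tau\sigma_{k-1},
\end{equation}
set $\rho_{k+1}=\rho_k$. If not, set $\rho_{k+1}=\gamma\rho_k$.

\item[Step 3.] Let $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$. Take this pair as $(\bar\lambda^{k+1},\bar\mu^{k+1})$ if it lies in $B$, and take any point of $B$ otherwise. Increase $k$ by one and return to Step~1.
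\end{description}

Let $\varepsilon>0$, $0<\deltalow<\delta\le1/2$, and $I(x)=\|h(x)\|^2+\|g(x)_+\|^2$. A point is \textit{$\delta$-feasible} if $\|h(x)\|_\infty\le\delta$ and $\|g(x)_+\|_\infty\le\delta$. As in \cite[Thm.~3.5]{bm}, the algorithm \textit{stops} at the first $k$ for which one of the following holds.
\begin{description}
\item[(K)] $x^k$ is $\delta$-feasible, $R(x^k,\nabla L_k(x^k))\le\varepsilon$, and $\mu_i^{k+1}=0$ whenever $g_i(x^k)<-\delta$.
\item[(I)] $x^k$ is not $\delta$-feasible and $R(x^k,\nabla I(x^k))\le\deltalow$.
\end{description}

In the upper bounds, $N$ is an index such that $\varepsilon_k\le\min\{\varepsilon,\deltalow\}/4$ for all $k\ge N$. Moreover, $c_1$ is a bound for $\|\nabla f\|+\|\nabla h\|\|\lambda\|+\|\nabla g\|\|\mu\|$ on $\Omega\times B$, and
\[
\rho_{\max}=\max\{2,\;3c_1/\deltalow,\;\mu_{\max}/\delta\}.
\]
Up to constants, the next lemma is contained in~\cite{bm}.

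\begin{lem} \label{stop}
If $k\ge N$ and neither (K) nor (I) holds, then $\sigma_k>\delta$ and $\rho_k<\rho_{\max}$.
\end{lem}

\begin{pro}
If $\sigma_k\le\delta$, then $x^k$ is $\delta$-feasible, and $g_i(x^k)<-\delta$ forces $\bar\mu_i^k/\rho_k\le\delta$, whence $\mu_i^{k+1}=0$. So (K) holds.

If $\rho_k\ge\rho_{\max}$, then $\|(2/\rho_k)\nabla L_k-\nabla I\|\le2c_1/\rho_k\le2\deltalow/3$. The function $R(x,v)$ is $1$-Lipschitz in $v$, and $R(x,tv)\le R(x,v)$ for $t\in[0,1]$. Hence $R(x^k,\nabla I(x^k))\le\varepsilon_k+2\deltalow/3\le\deltalow$. Thus (I) holds unless $x^k$ is $\delta$-feasible, in which case (K) holds because $\rho_k\delta\ge\mu_{\max}$.
\end{pro}

\section{Upper bound} \label{secupper}

\begin{teo} \label{upper}
Assume one of the following.
\begin{description}
\item[(a)] There is a constant $c_2$ such that $\rho_k\sigma_k\le c_2$ for all $k\ge N$.
\item[(b)] Step~3 chooses $(\bar\lambda^{k+1},\bar\mu^{k+1})=0$ when it rejects the estimates, $\varepsilon_k$ is constant for $k\ge N$, and Step~1 returns $x^{k-1}$ whenever this point satisfies~(\ref{inner}). In this case, let $c_2$ be the diameter of $B$.
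\end{description}
Then Algorithm~\ref{secal}.1 stops after at most $N+\Lambda/2+O(\log(1/\deltalow))$ iterations. The implied constant depends only on $c_1$, $c_2$, and the algorithmic parameters.
\end{teo}

\begin{pro}
Consider the iterations $k\ge N$ that precede the final one. Those with a given penalty parameter $\rho$ form an interval $a\le k\le b$, and $\sigma_k\le\tau\sigma_{k-1}$ for $a<k<b$. Suppose that $b\ge a+3$. We claim that $\rho\sigma_{a+1}\le c_2$.

Only case (b) needs an argument. If the claim fails, then $\rho\sigma_a\ge\rho\sigma_{a+1}>c_2$. Since
\[
\rho_k\sigma_k=\max\{\|\lambda^{k+1}-\bar\lambda^k\|,\|\mu^{k+1}-\bar\mu^k\|\},
\]
the estimates are rejected at iterations $a$ and $a+1$. Then $L_{a+2}=L_{a+1}$, $x^{a+2}=x^{a+1}$, and $\sigma_{a+2}=\sigma_{a+1}>0$. This is impossible because $a+2<b$.

By the claim and Lemma~\ref{stop}, $\delta<\sigma_{b-1}\le\tau^{b-a-2}c_2/\rho$. So, whether or not $b\ge a+3$,
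\[
b-a+1\le3+\frac{(\log(c_2/(\rho\delta)))_+}{\log(1/\tau)}.
\]
We add these bounds over the $O(\log(1/\deltalow))$ values $\rho=\rho_1\gamma^j<\rho_{\max}$. The result follows from the inequality $\sum_{j\ge0}(A-j\log\gamma)_+\le A^2/(2\log\gamma)+A_+$, with $A=\ell+\log(c_2/\rho_1)$.
\end{pro}

We call a problem \textit{regular} if $x=(y,z)$, the scalar $y$ has bounds $[-1,1]$, and the only constraint besides the box is
\[
h(y,z)\equiv y+H(z)=0, \quad\mbox{where } |H|\le1/4.
\]
Such a problem is feasible and satisfies the linear independence constraint qualification at every feasible point. All the examples in this paper are regular. The next lemma, a variant of \cite[Lem.~5.1]{lo}, shows that regular problems satisfy~(a).

\begin{lem} \label{regular}
Consider a regular problem and $\Phi=f+\lambda h+\rho h^2/2$ with $\rho>0$. If $x\in\Omega$ and $R(x,\nabla\Phi(x))\le\xi\le1/2$, then $\rho|h(x)|\le\xi+|\lambda|+|\partial_yf(x)|$.
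\end{lem}

\begin{pro}
We have $\partial_y\Phi=\partial_yf+\lambda+\rho h$, which settles the case $|\partial_y\Phi|\le\xi$. If $\partial_y\Phi>\xi$, then $y+1\le\xi$. Thus $h<0$ and $0<\partial_yf+\lambda-\rho|h|$. The case $\partial_y\Phi<-\xi$ is symmetric.
\end{pro}

\section{Prescribing the infeasibilities} \label{secchain}

An \textit{evaluation} at iteration $k$ supplies the value and the derivatives of all orders of $L_k$ at one point of~$\Omega$. A \textit{black-box solver} is a deterministic procedure for Step~1 that learns about the problem only through evaluations and through the penalty parameters and multipliers computed so far. It may know the box, all parameters and tolerances, and the construction below. It may also remember everything from earlier subproblems. It ends by returning a point that it has evaluated in the current subproblem and that satisfies~(\ref{inner}); failure to do so counts as infinite cost. We require neither descent nor warm starts.

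Let $w_{-1}=1$ and $w_k=\exp(-k^{1/6})$ for $k\ge0$. These weights decay faster than any power of $k$. A constant $c_0>0$ that depends only on $\lambda_{\max}$ will be fixed below. A \textit{profile} is a list of positive pairs $(\theta_k,\rho_k)$, $0\le k\le K$, with the following properties:
\begin{description}
\item[(P1)] $\rho_0$ and $\rho_1$ are equal to the initial penalty parameter, and Step~2 generates $\rho_2,\dots,\rho_K$ whenever $|\sigma_k-\theta_k|\le w_k\theta_k/4$ for $k=1,\dots,K$;
\item[(P2)] $\rho_k\theta_k\le c_0w_k$ for all $k$.
\end{description}
By Lemma~\ref{regular}, a bound on $\rho_k\theta_k$ is unavoidable for regular problems.

\begin{teo} \label{universal}
There are constants $C_0,C_1,\dots$ with the following property. Let a profile, an integer $M\ge2$, and a black-box solver be given, and assume that
\begin{equation} \label{tolerance}
\varepsilon_k\le w_j\rho_j\theta_j^2/200 \quad\mbox{for } 1\le k\le K \mbox{ and } 0\le j\le k.
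\end{equation}
Then there is a regular $C^\infty$ problem with $1+K(\lfloor32\log M\rfloor+1)$ variables and
\begin{equation} \label{bounds}
\|\nabla^rf\|\le C_r, \quad \|\nabla^rh\|\le C_r \quad\mbox{on } \Omega, \quad r=0,1,2,\dots,
\end{equation}
on which Algorithm~\ref{secal}.1, with $x^0=0$, behaves as follows. Every iteration $k\le K$ that is completed within the first $M$ evaluations uses the penalty parameter of the profile, accepts its multiplier estimate, and satisfies
\[
|h(x^k)-\theta_k|\le w_k\theta_k/4 \quad\mbox{and}\quad R(x^k,\nabla I(x^k))\ge2h(x^k).
\]
\end{teo}

The proof occupies the rest of this section.

\subsection{The family of problems}

Let $d=\lfloor32\log M\rfloor+1$ and $Z=[-d^{-1/2},d^{-1/2}]^d$. The vertices of $Z$ are unit vectors.

\begin{lem} \label{cube}
(i) Given at most $M$ points of $Z$, there is a vertex $u$ such that $\langle u,z\rangle<1/4$ for each of these points $z$.

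(ii) If $u$ is a vertex, $z\in Z$, $\langle u,z\rangle\le3/4$, $0<\beta\le1$, and $\beta'\ge\beta$, then $\|P_Z(z+\beta'u)-z\|\ge\beta/8$.
\end{lem}

\begin{pro}
For a uniformly random vertex, $\langle u,z\rangle$ is a sum of $d$ independent centered terms of modulus at most $1/d$. By Hoeffding's inequality, it is at least $1/4$ with probability at most $\exp(-d/32)<1/M$. This gives (i).

In (ii), component $i$ of the displacement has modulus $\min\{\beta'd^{-1/2},|u_i-z_i|\}\ge\beta|u_i-z_i|/2$. Moreover, $\|u-z\|\ge1-\langle u,z\rangle\ge1/4$.
\end{pro}

The variables are $x=(y,z_1,\dots,z_K)\in\Omega=[-1,1]\times Z^K$. A member of the family is determined by vertices $u_1,\dots,u_K$ and by numbers $\lambda_0,\dots,\lambda_K$ such that
\begin{equation} \label{lambdas}
\lambda_1=0, \qquad \tfrac34\rho_j\theta_j\le\lambda_{j+1}-\lambda_j\le\tfrac54\rho_j\theta_j \quad (0\le j<K).
\end{equation}
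Put $v_j=\langle u_j,z_j\rangle$ for $1\le j\le K$ and $v_{K+1}=0$. On $\Omega$ we have $|v_j|\le1$. Fix nondecreasing $C^\infty$ functions $\Gamma$, $S$, and $\tilde S$ on $\R$ such that
\[
\begin{array}{ll}
\Gamma=0 \mbox{ on } (-\infty,1/4], & \Gamma'=1 \mbox{ on } [1/2,\infty),\\
S=0 \mbox{ on } (-\infty,1/2], & S=1 \mbox{ on } [5/8,\infty),\\
\tilde S=0 \mbox{ on } (-\infty,5/8], & \tilde S=1 \mbox{ on } [3/4,\infty).
\end{array}
\]
For $0\le j\le K$, let $\Pi_j=\prod_{i=1}^jS(v_i)$, $\tilde\Pi_j=\prod_{i=1}^j\tilde S(v_i)$, $Q_j(t)=\lambda_jt+\rho_jt^2/2$, and
\begin{align*}
H_j&=\theta_j\left(1-w_j\tilde\Pi_jv_{j+1}/8\right),\\
F_j&=\rho_jy^2/2-Q_j(y+H_j)=-\lambda_j(y+H_j)-\rho_jH_j(y+H_j/2).
\end{align*}
The constraint is $h=y+H$, and the objective is $f=G+F$, where
\begin{equation} \label{family}
H=H_0+\sum_{j=1}^K\Pi_j(H_j-H_{j-1}), \quad
F=F_0+\sum_{j=1}^K\Pi_j(F_j-F_{j-1}), \quad
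G=-\sum_{j=1}^K\alpha_j\Gamma(v_j).
\end{equation}

It remains to choose $c_0$ and $\alpha_j$. Let $W_j=\sum_{i\ge j-2}w_i$ for $j\ge1$, and suppose that $c_0W_1\le1/20$. By (P2) and~(\ref{lambdas}), $\theta_j\le\rho_j\theta_j\le c_0w_j$ and $|\lambda_j|\le\frac54c_0W_1\le1/16$. The term of index $j\ge0$ in $H$ or in $F$ involves only $y,v_1,\dots,v_{j+1}$. On $\Omega$, each of its partial derivatives of order $r\ge0$ in these variables is bounded by $A_rc_0w_{j-1}$, where $A_r\ge1$ is an absolute constant. Indeed, such a derivative affects at most $r$ factors of each product, and the other factors lie in $[0,1]$. Furthermore, every summand carries one of the coefficients $\theta_i$ or $\rho_i\theta_i$ with $i\in\{j-1,j\}$, or $\lambda_j-\lambda_{j-1}$ (which is replaced with $\lambda_0$ if $j=0$). We set
\[
c_0=\frac{1}{W_1}\min\left\{\frac{1}{20\max\{A_0,A_1\}},\;\frac45\lambda_{\max}\right\}, \qquad \alpha_j=4A_1c_0W_j.
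\]
Summing over the terms, we obtain, on $\Omega$,
\begin{equation} \label{small}
|H|\le\frac1{16}, \quad |\partial_yf|\le\frac1{16}, \quad
|\partial_{v_j}F|\le\frac{\alpha_j}{4}, \quad |\partial_{v_j}H|\le\frac{\alpha_j}{4}.
\end{equation}
In particular, the problem is regular. The linear map $x\mapsto(y,v)$ has norm one, and the series $\sum_j(j+2)^rw_{j-1}$ and $\sum_jW_j$ converge. Therefore~(\ref{bounds}) holds with absolute constants.

\subsection{The subproblems}

Let $\Phi_k=f+Q_k(h)$ for $1\le k\le K$. If iteration $k$ uses $\lambda_k$ and $\rho_k$, then $L_k=\Phi_k+\lambda_k^2/(2\rho_k)$. Let $\hat\Phi_k$ be the function obtained from $\Phi_k$ by replacing $v_{k+1},\dots,v_K$ with zero. It involves neither $u_j$ nor $\lambda_j$ for $j>k$. The first lemma says that subproblem $k$ conceals $u_{k+1}$.

\begin{lem} \label{hide}
$\Phi_k=\hat\Phi_k$ on the open set where $v_j<1/4$ for all $j>k$.
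\end{lem}

\begin{pro}
On this set, $\Gamma(v_j)=\Pi_j=0$ for $j>k$. So $v_{k+1},\dots,v_K$ can enter only through the product $\tilde\Pi_kv_{k+1}$ in $H_k$. If $\tilde\Pi_k=0$, we are done. Otherwise $\Pi_1=\dots=\Pi_k=1$, and the sums in~(\ref{family}) reduce to $H=H_k$ and $F=F_k$. Then
\begin{equation} \label{cancel}
\Phi_k=G+\rho_ky^2/2,
\end{equation}
in which $H_k$ does not appear.
\end{pro}

The second lemma says that subproblem $k$ cannot be solved without advancing along all the directions uncovered so far.

\begin{lem} \label{force}
If $x\in\Omega$ and $R(x,\nabla\hat\Phi_k(x))\le\varepsilon_k$, then $v_j>3/4$ for all $j\le k$, and $|y|\le\varepsilon_k/\rho_k$.
\end{lem}

\begin{pro}
In this proof, $v_{k+1},\dots,v_K$ are replaced with zero everywhere. By~(\ref{tolerance}), $\varepsilon_k\le1/16$. Lemma~\ref{regular} and~(\ref{small}) give $\rho_k|h|\le3/16$. Hence $|y|\le1/4$ and $|\lambda_k+\rho_kh|\le1$. Since $y$ is far from its bounds, $\xi=\partial_y\hat\Phi_k(x)$ satisfies $|\xi|\le\varepsilon_k$.

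Suppose that $v_j\le3/4$ for some $j\le k$, and take the first such $j$. We show that
\begin{equation} \label{drive}
\partial_{v_j}\hat\Phi_k(x)\le-\beta, \quad\mbox{where } \beta=w_{j-1}\rho_{j-1}\theta_{j-1}^2/16.
\end{equation}
If $v_j\ge1/2$, then, by~(\ref{small}),
\[
\partial_{v_j}\hat\Phi_k=-\alpha_j+\partial_{v_j}F+(\lambda_k+\rho_kh)\,\partial_{v_j}H\le-\alpha_j/2\le-c_0w_{j-1}\le-\beta.
\]
If $v_j<1/2$, then, near $x$, we have $\Pi_i=\tilde\Pi_i=1$ for $i<j$ and $\Pi_i=0$ for $i\ge j$. Thus
\[
\hat\Phi_k=G+\rho_{j-1}y^2/2+(Q_k-Q_{j-1})(y+H_{j-1}).
\]
Let $q=\lambda_k-\lambda_{j-1}+(\rho_k-\rho_{j-1})(y+H_{j-1})$, so that $\xi=\rho_{j-1}y+q$. Eliminating $y$, we get
\[
\frac{\rho_k}{\rho_{j-1}}\,q=\lambda_k-\lambda_{j-1}+(\rho_k-\rho_{j-1})\left(H_{j-1}+\frac{\xi}{\rho_{j-1}}\right).
\]
Here $\lambda_k-\lambda_{j-1}\ge\frac34\rho_{j-1}\theta_{j-1}$ by~(\ref{lambdas}), $H_{j-1}\ge\frac78\theta_{j-1}$, and $|\xi|/\rho_{j-1}\le\frac18\theta_{j-1}$ by~(\ref{tolerance}). As $\rho_k\ge\rho_{j-1}$, the right-hand side is at least $\frac34\rho_k\theta_{j-1}$. Hence $q\ge\frac34\rho_{j-1}\theta_{j-1}$, however large $\rho_k$ may be, and
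\[
\partial_{v_j}\hat\Phi_k=-\alpha_j\Gamma'(v_j)-q\,w_{j-1}\theta_{j-1}/8\le-\beta.
\]
This proves~(\ref{drive}).

The gradient of $\hat\Phi_k$ with respect to $z_j$ is $(\partial_{v_j}\hat\Phi_k)u_j$. By Lemma~\ref{cube}(ii) and~(\ref{tolerance}), $R(x,\nabla\hat\Phi_k(x))\ge\beta/8>\varepsilon_k$, a contradiction. So $v_j>3/4$ for all $j\le k$. Then~(\ref{cancel}) applies and gives $\xi=\rho_ky$.
\end{pro}

\subsection{Proof of Theorem~\ref{universal}}

We select the member of the family while simulating the solver. Take any vertex $u_1$, and let $\lambda_0=-\rho_0\theta_0$ and $\lambda_1=0$. At the beginning of stage $k$, the data $u_1,\dots,u_k$ and $\lambda_0,\dots,\lambda_k$ have been fixed, and so has $\hat\Phi_k$. We give the solver $\rho_k$ and $\bar\lambda^k=\lambda_k$, and answer its evaluations with $\hat\Phi_k+\lambda_k^2/(2\rho_k)$.

Suppose that the solver returns $x^k$ after at most $M$ evaluations in total. If $k<K$, we use Lemma~\ref{cube}(i) to choose $u_{k+1}$ such that $v_{k+1}<1/4$ at all the points evaluated so far. We then define
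\[
h_k=y^k+\theta_k\left(1-w_kv_{k+1}(x^k)/8\right), \qquad \lambda_{k+1}=\lambda_k+\rho_kh_k.
\]
By Lemma~\ref{force} and~(\ref{tolerance}), $|y^k|\le w_k\theta_k/8$. Hence $|h_k-\theta_k|\le w_k\theta_k/4$, and~(\ref{lambdas}) is preserved.

If stage $k$ is not completed within the budget, we end the simulation. We choose the remaining vertices by Lemma~\ref{cube}(i), for the points already evaluated, and set $\lambda_{j+1}=\lambda_j+\rho_j\theta_j$ for $j\ge k$.

The problem is now fixed. Every point evaluated at stage $k$ satisfies $v_j<1/4$ for all $j>k$. By Lemma~\ref{hide}, the answers given at that stage are those of $\Phi_k+\lambda_k^2/(2\rho_k)$. By Lemma~\ref{force}, $\Pi_k=\tilde\Pi_k=1$ at $x^k$, so $h(x^k)=h_k$. Moreover, $0\le\lambda_{k+1}\le\frac54c_0W_1\le\lambda_{\max}$, so Step~3 accepts $\lambda_{k+1}$. By (P1), Step~2 follows the profile. Since the solver is deterministic, induction shows that the true run coincides with the simulation.

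Finally, $\partial_yI(x^k)=2h_k\in(0,1/2]$ and $|y^k|\le1/4$. Therefore $R(x^k,\nabla I(x^k))\ge2h_k$. \hfill$\Box$

\section{Lower bounds} \label{seclower}

\subsection{Outer iterations}

We use profiles in which the infeasibility decreases just fast enough to pass~(\ref{test}) and then jumps up. Fix an integer $m_*\ge2$ with $\tau^{m_*-1}\le1/(2e\gamma)$. Given integers $m_j$ such that $m_*\le m_j\le m_*+j^2$, let $k_0=0$ and $k_{j+1}=k_j+m_j$. \textit{Phase} $j$ consists of the indices $k_j<k\le k_{j+1}$, with $k=0$ added to phase~$0$. In phase $j$ we put $\rho_k=\rho_1\gamma^j$. We also define
\begin{equation} \label{saw}
\theta_{k_j}=c\,\gamma^{-j}\exp(-(j+1)^{2/3}), \qquad
\theta_k=\tau(1-w_{k-1}/2)\theta_{k-1} \quad\mbox{if } k\notin\{k_0,k_1,\dots\}.
\end{equation}

\begin{lem} \label{sawtooth}
For a sufficiently small $c>0$, these sequences form a profile. For $k$ in phase $j$,
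\begin{align}
\log(1/\theta_k)&\le j\log\gamma+m_j\log(1/\tau)+O((j+1)^{2/3}), \label{floor1}\\
\log(200/(w_k\rho_k\theta_k^2))&\le j\log\gamma+2m_j\log(1/\tau)+O((j+1)^{2/3}). \label{floor2}
\end{align}
Neither $c$ nor the implied constants depend on the choice of the $m_j$.
\end{lem}

\begin{pro}
Assume that $|\sigma_k-\theta_k|\le w_k\theta_k/4$ for all $k\ge1$. If $k\ge2$ is not the last index of a phase, then
\[
\sigma_k\le(1+w_{k-1}/4)\theta_k\le\tau(1-w_{k-1}/4)\theta_{k-1}\le\tau\sigma_{k-1}.
\]
If $k=k_{j+1}$, then $\theta_k\ge\theta_{k_j}/(e\gamma)\ge2\tau^{m_j-1}\theta_{k_j}\ge2\theta_{k-1}$, so $\sigma_k>\sigma_{k-1}$. This proves (P1).

In phase $j$ we have $k\le m_*(j+1)^3$, whence $\log(1/w_k)\le m_*^{1/6}(j+1)^{1/2}$. On the other hand, $\rho_k\theta_k\le\rho_1c\exp(-(j+1)^{2/3})$. So (P2) holds for small $c$.

The product $\prod_k(1-w_k/2)$ is positive. Thus, in phase $j$, $\theta_k$ is at least a constant multiple of $\tau^{m_j}\theta_{k_j}$. This gives~(\ref{floor1}) and~(\ref{floor2}).
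\end{pro}

\begin{teo} \label{outer}
Let $\omega\in(0,1)$ and $s\in[1,2]$. There exist $\bar\varepsilon>0$ and integers
\[
K=K(\delta)=\left(\frac12-\frac{(2-s)^2}{4}+o(1)\right)\Lambda
\]
such that the following holds for all sufficiently small $\delta$. Assume that
\begin{equation} \label{schedule}
\varepsilon_k\le\max\{\delta^s,\bar\varepsilon\omega^k\} \quad\mbox{for all } k.
\end{equation}
Then, for every black-box solver and every integer $M\ge2$, there is a regular problem that satisfies~(\ref{bounds}), has $O(\ell^2\log M)$ variables, and on which Algorithm~\ref{secal}.1 cannot stop within $K$ iterations unless it performs more than $M$ evaluations. This holds for all $\varepsilon>0$ and $\deltalow<\delta$.
\end{teo}

\begin{pro}
Define
\[
\bar m_j=\left\lfloor\frac{\min\{\ell-j\log\gamma,\;(s\ell-j\log\gamma)/2\}-\ell^{3/4}}{\log(1/\tau)}\right\rfloor.
\]
Let $J$ be the last index such that $\bar m_J\ge\sqrt\ell$. Then $J\le\ell/\log\gamma$ and $J=(1+o(1))\ell/\log\gamma$. We use Lemma~\ref{sawtooth} with
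\begin{equation} \label{lengths}
m_j=\min\{m_*+j^2,\bar m_j\} \quad (0\le j\le J), \qquad K=k_{J+1}.
\end{equation}
We have $m_j=\bar m_j$ for all but $O(\sqrt\ell)$ indices. Therefore
\[
\frac K\Lambda\to\int_0^1\min\left\{1-t,\frac{s-t}{2}\right\}dt=\frac12-\frac{(2-s)^2}{4}.
\]
The error terms in~(\ref{floor1}) and~(\ref{floor2}) are $O(\ell^{2/3})$. Since $m_j\le\bar m_j$, it follows that, for small $\delta$ and all $k\le K$,
\[
\theta_k\ge2\delta \quad\mbox{and}\quad w_k\rho_k\theta_k^2/200\ge\delta^s.
\]

Next, $m_i\ge m_j/4$ for $j/2\le i<j$, so $k_j\ge\lfloor j/2\rfloor m_j/4$. Also, $m_j\ge\min\{j^2,\sqrt{j\log\gamma}\}$. Hence $k_j/(j+m_j)\to\infty$ as $j\to\infty$, uniformly in $\delta$. The right-hand side of~(\ref{floor2}) is $O(j+m_j)$, and $m_j\le m_*+j^2$. It is therefore at most $k_j\log(1/\omega)+\log(1/\bar\varepsilon)$ for all $j\le J$, with some $\bar\varepsilon>0$ independent of $\delta$. Thus $w_k\rho_k\theta_k^2/200\ge\bar\varepsilon\omega^k$.

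The right-hand side of~(\ref{schedule}) is nonincreasing in $k$, so~(\ref{tolerance}) holds and Theorem~\ref{universal} applies. At each iteration $k\le K$ completed within the budget, $h(x^k)\ge\frac34\theta_k>\delta$ and $R(x^k,\nabla I(x^k))>\deltalow$. Both (K) and (I) fail.
\end{pro}

From now on, $\bar\varepsilon$ and $K$ correspond to $s=2$.

\begin{cor} \label{exact}
Fix $\omega\in(0,1)$ and $\varepsilon_*\in(0,\bar\varepsilon]$. Assume that $\varepsilon$ and $\deltalow$ are bounded below by a fixed power of $\delta$, and that
\[
\varepsilon_k=\max\{\epslow,\varepsilon_*\omega^k\}, \quad\mbox{where } 0\le\epslow\le\min\{\delta^2,\varepsilon/4,\deltalow/4\}.
\]
Consider the regular problems that satisfy~(\ref{bounds}), and a black-box solver whose number of evaluations per subproblem, on these problems, is bounded by a polynomial in $n$, $\rho_k$, and $1/\varepsilon_k$. Then the worst-case number of outer iterations on this class is $(1/2+o(1))\Lambda$.
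\end{cor}

\begin{pro}
Since $N=O(\ell)$, the upper bound follows from Theorem~\ref{upper}(a) and Lemma~\ref{regular}. For the lower bound, apply Theorem~\ref{outer} with $M=\lceil\exp(\ell^3)\rceil$, so that $n=O(\ell^5)$. The first $K$ subproblems cost $\exp(O(\ell^2))$ evaluations, which is less than $M$ for small $\delta$.
\end{pro}

\subsection{Evaluations}

When the tolerances have no floor, a long run forces the solver to reach a precision far beyond the one that the user requested.

\begin{teo} \label{evals}
Fix an integer $p\ge1$, $\omega\in(0,1)$, and $\varepsilon_*\in(0,\bar\varepsilon]$, and let $\varepsilon_k=\varepsilon_*\omega^k$. For every black-box solver and all sufficiently small $\delta$, there is a regular $C^\infty$ problem on which Algorithm~\ref{secal}.1 needs at least
\begin{equation} \label{superpoly}
\exp\left[\left(\frac{p+1}{2p}+o(1)\right)\Lambda\log(1/\omega)\right]
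\end{equation}
evaluations in order to stop, for all $\varepsilon>0$ and $\deltalow<\delta$. The functions $f$ and $h$ and their derivatives up to order $p+1$ are bounded on $\Omega$ by a constant that depends only on $p$. The dimension and the box depend on $\delta$.
\end{teo}

\begin{pro}
Let $\eta=(9\varepsilon_K)^{1/p}<1$ and $M=\lfloor\eta^{-(p+1)}\rfloor$, so that $M$ has the form~(\ref{superpoly}). Let $Z$ be the cube associated with $M$. We append variables $\zeta_1,\dots,\zeta_M\in\eta Z$ to the problem of Theorem~\ref{outer}, and add to its objective a chain of the type used in~\cite{cdhs}:
\[
\Psi(\zeta)=-\eta^{p+1}\sum_{j=1}^MS(t_{j-1})(1+t_j), \qquad t_0=1, \quad t_j=\langle u_j',\zeta_j\rangle/\eta,
\]
where $u_1',\dots,u_M'$ are vertices of $Z$. We have $|\Psi|\le2$ and $\|\nabla\Psi\|=O(\eta^p\sqrt M)=O(1)$. Each term involves only two consecutive blocks, so $\|\nabla^r\Psi\|=O(\eta^{p+1-r})=O(1)$ for $2\le r\le p+1$.

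When the $i$th evaluation of the whole run is requested, with $i\le M$, we choose $u_i'$ so that $t_i<1/4$ at the first $i$ points. This is possible by Lemma~\ref{cube}(i). At the $i$th point we will then have $t_j<1/4$ for all $j\ge i$. Near that point, $\Psi$ equals the sum of its first $i$ terms, which are already determined. With a fixed rule for choosing the vertices, the solver together with this procedure is a black-box solver for the problem in the variables $(y,z)$. We apply Theorem~\ref{outer} to it. Its proof shows that (K) and (I) fail at every iteration $k\le K$ completed within $M$ evaluations. This remains true for the enlarged problem, since $h$ does not depend on $\zeta$.

It suffices to show that iteration $K$ is not completed within $M$ evaluations. Each of the first $M$ points has $t_M<1/4$. At such a point, let $j$ be the first index with $t_j\le3/4$. Then $S(t_{j-1})=1$ and, since $S'\ge0$, $\partial\Psi/\partial t_j\le-\eta^{p+1}$. After rescaling by $\eta$, Lemma~\ref{cube}(ii) with $\beta=\eta^{p-1}$ gives $R(x,\nabla L_K(x))\ge\eta^p/8>\varepsilon_K$. So none of these points can be $x^K$.
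\end{pro}

The constant in the exponent of~(\ref{superpoly}) is sharp in the following sense. Suppose that $\varepsilon$ and $\deltalow$ are at least a fixed power of $\delta$. Suppose also that, as in \cite[Thm.~3.6]{bm}, each subproblem costs $O(\rho_k^v\varepsilon_k^{-q})$ evaluations, with $q=(p+1)/p$ and a constant independent of the dimension and the box. For $p=1$, the projected gradient method has this property. Before stopping, $\rho_k\le\gamma\max\{\rho_{\max},\rho_1\gamma^N\}=\delta^{-O(1)}$. Hence Theorem~\ref{upper}(a) bounds the total cost on regular problems by an expression of the form~(\ref{superpoly}). For $\gamma=10$, $\tau=1/2$, $\omega=1/10$, and $p=1$, the worst case is
\[
(1/\delta)^{(1+o(1))\log_2(1/\delta)}.
\]
With the floor $\epslow=\min\{\varepsilon,\deltalow\}/4$, the same solver has a total cost that is polynomial in $1/\delta$. Theorem~\ref{evals} concerns $\delta\to0$, and is compatible with bounds that are polynomial in $1/\varepsilon$ for fixed $\delta$ and~$\deltalow$.

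\section{Solving the subproblems with Newton's method} \label{secnewton}

The problems above depend on the solver and on $\delta$. For the active-set Newton solver \cite[Alg.~4.1]{bm}, there is a much smaller example. We need only the behavior of that solver at an interior point $x$ where the Hessian is positive definite. It computes the Newton step $d$ and accepts $x+d$ if this point is in the box and satisfies Armijo's condition with constant $10^{-4}$. It may then try $P_\Omega(x+2d)$, and extrapolates only if the value there is smaller than the value at $x+d$. We assume that it uses exact Hessians, starts from $x^{k-1}$, and returns as soon as~(\ref{inner}) holds. The scaling and the acceleration of \cite[\S5.1]{bm} are not used.

\begin{teo} \label{newton}
Consider Algorithm~\ref{secal}.1 with this solver, $\rho_1=\gamma=10$, $\tau=1/2$, $\lambda_{\max}=-\lambda_{\min}=10^{16}$, and $\varepsilon_k\le\max\{\delta,10^{1-k}\sqrt\delta\}$. There are $C^\infty$ functions $\varphi$ and $\psi$ and an initial point, all independent of $\delta$, such that the algorithm performs at least $(1/8-o(1))\Lambda$ iterations on the problem
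\[
\mbox{Minimize } \varphi(z)-y\psi(z) \mbox{ subject to } y=0, \; (y,z)\in[-1,1]^2.
\]
If $\varphi$ and $\psi$ may depend on $\delta$, with the derivatives of each order bounded independently of $\delta$, then $1/8$ may be replaced with $1/2$. In these iterations, one full Newton step gives an exact stationary point of each subproblem.
\end{teo}

\begin{pro}
We use~(\ref{saw}) with infinitely many phases. For the first statement, take $m_j=m_*+\min\{j^2,\lfloor j\log_210\rfloor\}$. By~(\ref{floor1}), $\theta_k>\delta$ during the first $(1/2-o(1))\ell/\log\gamma$ phases, which contain $(1/8-o(1))\Lambda$ indices. For the second statement, take~(\ref{lengths}) with $s=2$, and $m_j=m_*$ for $j>J$. In both cases, $\theta_k\ge\theta_{k-1}/4$ and $\rho_k\theta_k\le c_0w_k$.

Let $y_k=(-1)^k\theta_k$, $z_k=-1/(k+4)$, and $x^k=(y_k,z_k)$. Starting from $\lambda^1=\varphi_0=0$, define
\[
\lambda^{k+1}=\lambda^k+\rho_ky_k, \qquad \varphi_k=\varphi_{k-1}+\rho_k\theta_k(\theta_k-\theta_{k-1})/2.
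\]
These sequences converge, faster than any power of $k$, to limits $\lambda^\infty$ and $\varphi_\infty$. Also, $|\lambda^k|\le1$. For $k\ge1$, the point $z_k'=2z_k-z_{k-1}$ satisfies
\[
\frac{z_k'-z_{k+1}}{z_{k+2}-z_{k+1}}=\frac{2(k+6)}{(k+3)(k+4)}\in(0,7/10].
\]
Hence the points $z_{k-1}$ and $z_k'$, $k\ge1$, are the centers of disjoint intervals in $(-1,0)$ with radii $c'k^{-3}$, for some $c'>0$. Near $z_{k-1}$, with $t=(z-z_{k-1})/(z_k-z_{k-1})$, we prescribe
\[
\psi=\lambda^k+\rho_ky_kt, \qquad
\varphi=\varphi_{k-1}+\rho_k\theta_k\left[(\theta_{k-1}+\theta_k)t^2/2-\theta_{k-1}t\right].
\]
Near $z_k'$, we prescribe $\psi=\lambda^k$ and $\varphi=\varphi_k$. In each interval, a rescaled copy of a fixed cutoff function joins these expressions to the constants $\lambda^\infty$ and $\varphi_\infty$, which are the values taken outside the intervals. On the intervals of index $k$, each derivative of $\psi-\lambda^\infty$ and $\varphi-\varphi_\infty$ is bounded by a power of $k$ times a constant multiple of $W_k$. These bounds tend to zero and do not depend on the $m_j$. So $\varphi$ and $\psi$ are $C^\infty$, also at $z=0$, with the required uniformity.

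We now check that the algorithm generates the points $x^k$ while $\theta_k>\delta$. Suppose that iteration $k$ starts from $x^{k-1}$ with $\lambda^k$ and $\rho_k$, and drop the additive constant of $L_k$. Near $x^{k-1}$,
\begin{equation} \label{model}
L_k=\varphi_{k-1}+\frac{\rho_k}{2}\left[(y-y_kt)^2+\theta_{k-1}\theta_k\left((t-1)^2-1\right)\right].
\end{equation}
The gradient at $x^{k-1}$ is $(\rho_ky_{k-1},0)$. Since $\rho_k\theta_{k-1}\le4c_0$, the projection is inactive, and the residual is $\rho_k\theta_{k-1}$. It exceeds $\varepsilon_k$ for small $\delta$, because $\theta_{k-1}>\delta$ and $\theta_{k-1}\ge4^{1-k}\theta_0$. So the solver takes a step.

The quadratic~(\ref{model}) is strictly convex and its minimizer is $x^k$. Thus $x^k$ is the Newton point. The true value $L_k(x^k)=\varphi_k-\rho_k\theta_k^2/2$ equals the minimum of~(\ref{model}), so Armijo's condition holds. Extrapolation is rejected, because
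\[
L_k(2x^k-x^{k-1})=\varphi_k+\rho_k(2y_k-y_{k-1})^2/2>L_k(x^k).
\]
Using the expressions prescribed near $z_k$, we find
\[
\partial_yL_k(x^k)=\lambda^k+\rho_ky_k-\lambda^{k+1}=0, \qquad
\partial_zL_k(x^k)=-\rho_{k+1}\frac{\theta_k\theta_{k+1}+y_ky_{k+1}}{z_{k+1}-z_k}=0.
\]
The solver therefore returns $x^k$. Since $\sigma_k=\theta_k$, Steps~2 and~3 produce $\rho_{k+1}$ and $\lambda^{k+1}$. Finally, $|h(x^k)|=\theta_k>\delta$ and $R(x^k,\nabla I(x^k))=2\theta_k>\deltalow$, so the algorithm does not stop.
\end{pro}

The proof is unchanged if~(\ref{inner}) uses the maximum norm. The theorem covers the tolerances of \cite[\S5.1]{bm} with $\varepsilon_{\mathrm{opt}}=\delta$, and it shows that the constant $1/2$ is also sharp in Theorem~\ref{upper}(b).

\section{A modified penalty test} \label{secfix}

The examples exploit the fact that, after the infeasibility jumps up, test~(\ref{test}) rewards the same progress a second time. A target for the infeasibility that is never relaxed prevents this. Feasibility targets are a classical device; see \cite{powell,lancelot}. Fix $c_3\ge1$, and let $\nu_k$ be the number of iterations before $k$ at which the penalty parameter was kept.

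\begin{teo} \label{fix}
Suppose that Step~2 keeps the penalty parameter if and only if both~(\ref{test}) and $\sigma_k\le c_3\tau^{\nu_k}$ hold. Then the algorithm stops after at most
\[
N+\left\lceil\frac{\log(c_3/\delta)}{\log(1/\tau)}\right\rceil+\left\lceil\frac{\log\rho_{\max}}{\log\gamma}\right\rceil
\]
iterations. If the algorithm is run without stopping and~(\ref{test}) holds for all large $k$, then $\{\rho_k\}$ is bounded.
\end{teo}

\begin{pro}
Consider the iterations $k\ge N$ that precede the final one. By Lemma~\ref{stop}, those that keep the penalty parameter have distinct values of $\nu_k$ with $c_3\tau^{\nu_k}>\delta$. The others have distinct values of $\rho_k=\rho_1\gamma^j<\rho_{\max}$. This gives the bound.

If~(\ref{test}) holds for all large $k$, then $\sigma_k\to0$. The target does not change while it is missed, so it is met at arbitrarily large $k$. For such a $k$, $\sigma_{k+1}\le\tau\sigma_k\le c_3\tau^{\nu_{k+1}}$. By induction, both conditions hold from then on.
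\end{pro}

With this test, geometric tolerances need no floor. If each subproblem has a cost that is polynomial in $\rho_k$ and $1/\varepsilon_k$, the total cost is polynomial in $1/\varepsilon$ and $1/\deltalow$.

\section{Conclusions} \label{secconcl}

Under the hypotheses of Theorem~\ref{upper}, the outer-iteration bound of~\cite{bm} can be improved in two ways: $\deltalow$ moves to an additive term, and the leading constant is halved. The examples show that the resulting leading term cannot be reduced. They are feasible and regular, and the safeguards never act on them. So the second logarithm is caused by the penalty test, and enlarging or removing the safeguards does not eliminate it. With geometric tolerances and no floor, this logarithm makes the worst-case evaluation complexity superpolynomial for every deterministic black-box solver.

These results are asymptotic. We have not optimized their lower-order terms, and they do not predict behavior at usual tolerances. Theorems~\ref{outer} and~\ref{evals} do not cover randomized solvers or solvers that inspect the objective and the constraints separately, because the cancellation in~(\ref{cancel}) is tailored to one multiplier. We also leave open whether the problem in Theorem~\ref{newton} can be chosen real analytic.

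\begin{thebibliography}{99}

\bibitem{abms} R. Andreani, E. G. Birgin, J. M. Mart\'{\i}nez, and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, \textit{SIAM Journal on Optimization} 18, pp. 1286--1309, 2008.

\bibitem{bdm} E. G. Birgin, A. De Marchi, and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

\bibitem{bm} E. G. Birgin and J. M. Mart\'{\i}nez, Complexity and performance of an Augmented Lagrangian algorithm, arXiv:1907.02401. Numbering refers to the version of July 2019.

\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, \textit{Mathematical Programming} 184, pp. 71--120, 2020.

\bibitem{cgt} C. Cartis, N. I. M. Gould, and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, \textit{SIAM Journal on Optimization} 20, pp. 2833--2852, 2010.

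\bibitem{lancelot} A. R. Conn, N. I. M. Gould, and Ph. L. Toint, A globally convergent Augmented Lagrangian algorithm for optimization with general constraints and simple bounds, \textit{SIAM Journal on Numerical Analysis} 28, pp. 545--572, 1991.

\bibitem{gy} G. N. Grapiglia and Y. Yuan, On the complexity of an Augmented Lagrangian method for nonconvex optimization, arXiv:1906.05622, 2019.

\bibitem{gps} A. Greenbaum, V. Pt\'ak, and Z. Strako\v{s}, Any nonincreasing convergence curve is possible for GMRES, \textit{SIAM Journal on Matrix Analysis and Applications} 17, pp. 465--469, 1996.

\bibitem{hestenes} M. R. Hestenes, Multiplier and gradient methods, \textit{Journal of Optimization Theory and Applications} 4, pp. 303--320, 1969.

\bibitem{lo} T. Liu and M. J. O'Neill, An adaptive Augmented Lagrangian method for deterministic and stochastic nonconvex optimization, arXiv:2608.27676, 2026.

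\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \textit{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{powell} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in \textit{Optimization}, R. Fletcher (ed.), Academic Press, pp. 283--298, 1969.

\bibitem{rocka} R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, \textit{SIAM Journal on Control} 12, pp. 268--285, 1974.

\end{thebibliography}

\end{document}
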